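\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{cite}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\maxset}[2]{\mathcal{P}_{#1,#2}}
\newcommand{\weakmaxset}[2]{\mathcal{Q}_{#1,#2}}

\title{A short proof of the phase transition for being a maximum among random vectors with general iid coordinates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Take $n$ independent random vectors in $\mathbb{R}^k$ whose coordinates are iid with an arbitrary distribution function $F$, and call one of them a maximum if none of the others is at least as large in every coordinate. Jacobovic and Zuk proved that, when the vectors are read from a single infinite array, the event that the first one is a maximum has an almost sure phase transition at $k\approx\gamma^{-1}\log(n)$, where $\gamma$ is an explicit functional of $F$. We give a half-page proof of their full theorem. It needs the strong law of large numbers, two one-line estimates and the first Borel--Cantelli lemma, but no coupling and no extreme value theory. We also show that the same transition holds for weak maxima, provided that $F$ is not a point mass and $k\to\infty$.
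\end{abstract}

\section{Introduction}
Let $n$ independent vectors in $\mathbb{R}^k$ have iid coordinates with an arbitrary distribution function $F$. One of them is a (strong) maximum if none of the others is at least as large in every coordinate. Adding vectors makes it harder for the first vector to be a maximum, and adding coordinates makes it easier. Jacobovic and Zuk \cite{JZ} found that these effects balance at $k\approx\gamma^{-1}\log(n)$, for a constant $\gamma$ determined by $F$. More precisely, suppose that the vectors are read from one infinite array and that $k=k_n$. If $\liminf k_n/\log(n)>\gamma^{-1}$, then almost surely the first vector is a maximum for all large $n$. If $\limsup k_n/\log(n)<\gamma^{-1}$, then almost surely it is a maximum for only finitely many $n$. The contribution of this note is a simpler proof of that theorem.

For continuous $F$ and fixed $k$, the mean, the variance and the asymptotic normality of the number of maxima are treated in \cite{BS}, \cite{BCHL} and \cite{BDHT}, respectively. For continuous $F$ and growing $k$, Hwang \cite{Hwang} approximated the probability of being a maximum by analytic methods. Also in that setting, Bollob\'as and Brightwell \cite{BB} found the thresholds for the existence of chains, and the recent papers \cite{IJ,BIJM} give limit laws for the number of non-maximal vectors.

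The only earlier proof that we know of the almost sure statement for general $F$ is the one in \cite{JZ}. It expresses the problem through a maximum of dependent random variables, and traps this maximum between the maxima of two auxiliary iid geometric sequences. The trapping is done by a coupling lemma, which compares the hitting times of the original and auxiliary sequences. A limit theorem of Ferguson \cite{Ferguson} is then applied to the auxiliary maxima, and their parameters are sent to a common value. The proof below has no auxiliary sequences, hitting times or coupling lemma, and it does not use Ferguson's theorem or any substitute for it. We fix the first vector and bound the probability of failure directly. The bound is summable over the \emph{dimension} above the threshold, and over the \emph{sample size} below it.

The individual ingredients are not new. Conditioning on the first vector and applying the strong law to the logarithm of the probability of dominating it is a step in the proof of \cite[Lemma 1]{JZ}, which also uses the Borel--Cantelli lemma. Our two estimates are the standard ones in the analysis of random codebooks and of waiting times for approximate matches; see Kontoyiannis and Zhang \cite{KZ} and Dembo and Kontoyiannis \cite{DK}. Checking only exponentially spaced sample sizes is a classical device for almost sure bounds on maxima. Our observation is that these ingredients already give the whole theorem, with no intermediate limit theorem for a maximum or a waiting time.

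Section \ref{sec: main} sets up the model and states the theorem. Section \ref{sec: examples} looks at the role of $F$. In particular, it extends the theorem to weak maxima when $F$ is not a point mass and $k_n\to\infty$; for Bernoulli coordinates such an extension was suggested numerically in \cite{JZ}. The proof of the theorem is in Section \ref{sec: proof}, and it does not depend on Section \ref{sec: examples}.

\section{Model description and the main result}\label{sec: main}
We keep the notation of \cite{JZ}. The complement of an event $B$ is written $\overline{B}$.

\subsection{Multivariate maximum}
For $a,b\in\mathbb{R}^k$, write $a\preceq b$ if $a_j\leq b_j$ for all $1\leq j\leq k$, and write $a\prec b$ if in addition $a\neq b$.

\begin{definition}
Among $x_1,\ldots,x_n\in\mathbb{R}^k$, the vector $x_i$ is a maximum if $x_i\preceq x_l$ holds for no $l\neq i$. It is a weak maximum if $x_i\prec x_l$ holds for no $l\neq i$.
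\end{definition}

\subsection{Problem description}
Let $X_{ij}$, $i,j\geq1$, be iid real random variables with distribution function $F$, and let $X_i^k\equiv(X_{i1},\ldots,X_{ik})$ consist of the first $k$ entries of row $i$. Write $\maxset{k}{n}$ for the set of indices of the maxima among $X_1^k,\ldots,X_n^k$, and put
\begin{equation}
A_{k,n}\equiv\{1\in\maxset{k}{n}\}=\bigcap_{i=2}^n\overline{\{X_1^k\preceq X_i^k\}},\qquad p_{k,n}\equiv P(A_{k,n}).
\end{equation}
The problem is to find the limit of $\mathbf{1}_{\maxset{k_n}{n}}(1)$, the indicator of $A_{k_n,n}$, along a given sequence of dimensions $k_n$. This sequence need not be monotone.

\subsection{Main result}
For $X\sim F$, put
\begin{equation}
S(x)\equiv P(X\geq x),\qquad \gamma\equiv-E\log S(X),
\end{equation}
with the convention that $\gamma^{-1}=\infty$ if $\gamma=0$.

\begin{theorem}[Jacobovic and Zuk \cite{JZ}]\label{thm: main}
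For any distribution function $F$ and any positive integers $k_1,k_2,\ldots$, the following hold.
\begin{description}
\item[(a)] If $\displaystyle\liminf_{n\to\infty}\frac{k_n}{\log(n)}>\gamma^{-1}$, then $\mathbf{1}_{\maxset{k_n}{n}}(1)\to1$, $P$-a.s.
\item[(b)] If $\displaystyle\limsup_{n\to\infty}\frac{k_n}{\log(n)}<\gamma^{-1}$, then $\mathbf{1}_{\maxset{k_n}{n}}(1)\to0$, $P$-a.s.
\end{description}
\end{theorem}

Since indicators are bounded, their expectations converge as well.

\begin{corollary}[\cite{JZ}]
We have $p_{k_n,n}\to1$ under the assumption of (a), and $p_{k_n,n}\to0$ under the assumption of (b).
\end{corollary}

\subsection{The factor $\gamma$}\label{sec: gamma}
For completeness we check that $\gamma$ is finite. For $u\geq0$, the set $\{x: S(x)\leq u\}$ is either empty or the union of an increasing sequence of half-lines $[x,\infty)$, each of probability $S(x)\leq u$. Hence $P(S(X)\leq u)\leq u$. It follows that $S(X)>0$ a.s.\ and
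\begin{equation}\label{eq: finite}
0\leq\gamma=\int_0^\infty P\left(S(X)\leq e^{-t}\right)dt\leq1.
\end{equation}

The distribution $F$ enters the problem through the product
\begin{equation}\label{eq: pi}
\pi_k\equiv\prod_{j=1}^kS(X_{1j}).
\end{equation}
Given the first row, this is the probability that $X_1^k\preceq X_i^k$, for any one $i\geq2$. The factor $\gamma$ is its exponential rate of decay.

\section{The effect of the distribution $F$}\label{sec: examples}
Besides determining $\gamma$, the distribution $F$ determines how often ties occur, and so how much weak maxima differ from strong ones. Write $\weakmaxset{k}{n}\supseteq\maxset{k}{n}$ for the set of indices of the weak maxima, and put
\begin{equation}
q_{k,n}\equiv P(1\in\weakmaxset{k}{n}),\qquad m(x)\equiv P(X=x),\qquad \rho\equiv E\,\frac{m(X)}{S(X)}.
\end{equation}

\begin{proposition}\label{prop: weak}
Suppose that $F$ is not a point mass. Then $\rho<1$, and:
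\begin{enumerate}
\item $0\leq q_{k,n}-p_{k,n}\leq\rho^k$ for all $k,n\geq1$.
\item If $k_n\to\infty$, both parts of Theorem \ref{thm: main} hold with $\weakmaxset{k_n}{n}$ in place of $\maxset{k_n}{n}$.
\end{enumerate}
\end{proposition}

\begin{proof}
We have $m\leq S$ and $E[S(X)-m(X)]=P(X_{21}>X_{11})>0$, so $\rho<1$. Let $D_k$ be the event that $1\in\weakmaxset{k}{n}\setminus\maxset{k}{n}$ for some $n$. On $D_k$, the first $i\geq2$ with $X_1^k\preceq X_i^k$ exists and satisfies $X_i^k=X_1^k$. Conditioning on the first row and summing over this index gives
\begin{equation}
P(D_k)\leq E\sum_{i=2}^\infty(1-\pi_k)^{i-2}\prod_{j=1}^km(X_{1j})
=E\prod_{j=1}^k\frac{m(X_{1j})}{S(X_{1j})}=\rho^k.
\end{equation}
This proves the first claim. By the Borel--Cantelli lemma, a.s.\ only finitely many $D_k$ occur. So if $k_n\to\infty$, then a.s.\ $\mathbf{1}_{\weakmaxset{k_n}{n}}(1)=\mathbf{1}_{\maxset{k_n}{n}}(1)$ for all large $n$, and the second claim follows from Theorem \ref{thm: main}.
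\end{proof}

\subsection{Continuous distribution}
If $F$ is continuous, then $\rho=0$ and $S(X)$ is uniform on $(0,1)$. Thus $-\log\pi_k$ is a sum of $k$ independent standard exponential variables, and $\gamma=1$. The transition is at $k\approx\log(n)$, in agreement with Hwang's approximation of $p_{k,n}$ in \cite{Hwang}.

\subsection{Bernoulli distribution}
If $X\sim\text{Bernoulli}(p)$ with $0<p<1$, then $\gamma=-p\log(p)$ and $\pi_k=p^{N_k}$, where $N_k$ counts the ones in $X_1^k$. The exact binomial sum in \cite[Section 3.2]{JZ} is the identity
\begin{equation}
p_{k,n}=E\left(1-p^{N_k}\right)^{n-1}.
\end{equation}
Jacobovic and Zuk point out the difficulty of reading the transition from that sum. In effect, Section \ref{sec: proof} uses the same expression before the expectation is taken, when $N_k=(p+o(1))k$.

Here $\rho=1-p(1-p)$. This example also shows that the assumption $k_n\to\infty$ cannot be dropped from Proposition \ref{prop: weak}. For fixed $k$, with probability $p^k$ the first vector is $(1,\ldots,1)$, and then it is a weak maximum for every $n$.

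\section{Proof of Theorem \ref{thm: main}}\label{sec: proof}
The strong law of large numbers, applied to $\log\pi_k=\sum_{j\leq k}\log S(X_{1j})$, shows that for almost every first row
\begin{equation}\label{eq: slln}
\pi_k=e^{-(\gamma+o(1))k}\qquad\text{as }k\to\infty.
\end{equation}
Fix such a row, and let $P_1$ denote probability over the other rows. By Fubini's theorem it is enough to prove (a) and (b) $P_1$-a.s. Under $P_1$, for each $k$, the events $\{X_1^k\preceq X_i^k\}$, $i\geq2$, are independent and have probability $\pi_k$.

\medskip\noindent\textbf{(a)}
Choose $c>\gamma^{-1}$ such that $k_n\geq c\log(n)$, that is, $n\leq e^{k_n/c}$, for all large $n$. Let $B_k$ be the event that $X_1^k\preceq X_i^k$ for some $2\leq i\leq e^{k/c}$. By the union bound and \eqref{eq: slln},
\begin{equation}\label{eq: a}
P_1(B_k)\leq e^{k/c}\,\pi_k=e^{-(\gamma-1/c+o(1))k}.
\end{equation}
This is summable in $k$ because $\gamma>1/c$. By the Borel--Cantelli lemma, a.s.\ only finitely many $B_k$ occur. Since $k_n\to\infty$ and $\overline{A_{k_n,n}}\subseteq B_{k_n}$ for large $n$, a.s.\ $A_{k_n,n}$ occurs for all large $n$.

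\medskip\noindent\textbf{(b)}
Choose $0<c<\gamma^{-1}$ such that $k_n\leq c\log(n)$ for all large $n$. Since $\pi_k$ is nonincreasing, \eqref{eq: slln} gives $\pi_{k_n}\geq\pi_{\lfloor c\log(n)\rfloor}=n^{-c\gamma+o(1)}$ for such $n$. Hence
\begin{equation}\label{eq: b}
P_1(A_{k_n,n})=(1-\pi_{k_n})^{n-1}\leq e^{-(n-1)\pi_{k_n}}\leq\exp\left(-n^{1-c\gamma+o(1)}\right).
\end{equation}
This is summable in $n$ because $c\gamma<1$. By the Borel--Cantelli lemma, a.s.\ only finitely many $A_{k_n,n}$ occur. \qed

\begin{remark}
The choice of summation index in (a) is what gives the sharp constant. For $k_n\sim c\log(n)$, the union bound at sample size $n$ is $n^{1-c\gamma+o(1)}$, which is not summable in $n$ when $1<c\gamma<2$. The event $B_k$ covers all the sample sizes that share the dimension $k$ at once.
\end{remark}

\begin{remark}
The intermediate limit theorem in \cite{JZ} is now a consequence. Let $M_n^1$ be the supremum of the dimensions $k$ for which $A_{k,n}$ fails, or $0$ if there are none. Then $A_{k,n}=\{M_n^1<k\}$. Applying Theorem \ref{thm: main} to $k_n=1+\lfloor c\log(n)\rfloor$ for every positive rational $c\neq\gamma^{-1}$ gives $M_n^1/\log(n)\to\gamma^{-1}$, $P$-a.s.
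\end{remark}

\end{document}
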